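\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\lin}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\tw}{\widetilde{\mathbf{w}}}
\newcommand{\tu}{\widetilde{\mathbf{u}}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}

\title{Pruning with Feedback: A Short Proof by Translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic pruning with feedback (DPF) updates a dense model with gradients taken at a pruned copy.
Lin et al.\ (2020) proved that on smooth, strongly convex objectives it converges at rate
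$\mathcal{O}(1/T)$, up to the average pruning error. Their proof creates error terms in each step and
then bounds them one at a time. We give a simpler proof in which these terms never arise.
We compare the pruned model with the minimizer \emph{translated by the current pruning error},
and obtain exactly the recursion of ordinary SGD. Under the same assumptions, learning rates and
output rule, this halves the optimization term and lowers the coefficient of the pruning error
from $3L$ to $L/2$, which is optimal.
\end{abstract}

\section{Introduction}

Pruning makes a model cheaper to store and to evaluate, but a weight removed early in training may
be needed later. The DPF scheme of \citet{lin2020} therefore keeps all weights in a dense vector,
and prunes only the copy at which the gradient is computed. Its main guarantee
\citep[Theorem~4.1]{lin2020} bounds the loss of the pruned models when the objective is strongly convex.

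The analysis has to reconcile two points. The gradient belongs to the pruned model, whereas progress
is measured by the distance from the dense model to the minimizer. The known proof applies strong
convexity between the pruned model and the minimizer. This yields the wrong inner product and the
wrong distance, and four more estimates are spent on correcting them.

However, strong convexity holds between any two points. If we move the minimizer by the same vector
by which pruning moved the dense model, the two displacements cancel and nothing needs correcting.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}[nosep,leftmargin=*]
\item A one-line reduction of DPF to the standard SGD recursion. \hfill Sec.~\ref{sec:method}
\item A short, complete proof of the convergence theorem, with smaller constants.
      \hfill Sec.~\ref{sec:convergence}, App.~\ref{sec:proofs}
\item An example showing that the coefficient $L/2$ cannot be lowered. \hfill Sec.~\ref{sec:discussion}
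\end{itemize}

\section{Related work}

Three lines of work are relevant to the proof.

\medskip\noindent\textbf{Perturbed iterates and error feedback.}
The closest work is \citet{lin2020}, to whom the algorithm and both convergence rates below are due.
Their one-step estimate comes from the perturbed iterate analysis of \citet{mania2017}, as developed
for error feedback by \citet{stich2018} and \citet[Lemma~8]{stich2019}. This is the simplest earlier
proof that we know of, and it is the one-step estimate that we replace. Like \citet{lin2020}, we take
the weighted telescoping sum from \citet{lacoste2012} and the non-convex argument from
\citet{karimireddy2019}.

\medskip\noindent\textbf{Modified objectives.}
It is a familiar idea to read a gradient at a perturbed point as the gradient of another function.
Randomized smoothing does so for translations \citep{flaxman2005,duchi2012}, and
\citet{demidovich2025} do so for random sketches. In those works the perturbation is drawn
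independently of the iterate and is averaged into a surrogate objective. A pruning error depends on
the iterate, so we instead freeze it and allow a different function in every step. That the gradient
descent analysis tolerates changing strongly convex losses is well known from online learning
\citep{hazan2007}. Our contribution is to bring these two observations to bear on DPF.

\medskip\noindent\textbf{Further approaches.}
\citet{devolder2013} treat gradients computed at shifted points as an inexact oracle, and
\citet{ajalloeian2020} study SGD with a general bias. The analogue of DPF for quantized weights is
analyzed by \citet{li2017}, and through dual averaging by \citet{dockhorn2021} and \citet{eamaz2027}.
The last paper obtains a sharp constant for a quantized last layer; there the inner product of
gradient and rounding error is controlled by completing a square (Lemma~F.18).

\section{Method}\label{sec:method}

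Let $f\colon\R^d\to\R$ be differentiable, and fix $\ww_0\in\R^d$. In step $t$, DPF selects a mask
$\mm_t\in\{0,1\}^d$, draws a stochastic gradient $\bg_t$ at the pruned model $\tw_t$, and updates
the dense model:
\begin{equation}
 \tw_t := \mm_t\odot\ww_t\,,\qquad \ww_{t+1} := \ww_t-\gamma_t\bg_t\,. \tag{DPF}\label{eq:dpf}
\end{equation}
Here $\odot$ is the entry-wise product, and the mask may depend on the past in any way.
The gradient is unbiased, $\E[\bg_t\mid\mathcal{F}_t]=\nabla f(\tw_t)$, where $\mathcal{F}_t$ is the
history up to and including the choice of $\mm_t$. We write $\ee_t:=\tw_t-\ww_t$ for the pruning error.

\medskip\noindent\textbf{Translating the minimizer.}
Suppose that $f$ is $\mu$-strongly convex for some $\mu>0$, meaning
\begin{equation}
 \lin{\nabla f(\ww),\ww-\vv}\ \ge\ f(\ww)-f(\vv)+\frac{\mu}{2}\norm{\ww-\vv}^2
 \qquad\text{for all }\ww,\vv\in\R^d, \label{eq:sc}
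\end{equation}
and let $\ww^\star$ be its minimizer. Take $\ww=\tw_t=\ww_t+\ee_t$ and $\vv=\ww^\star+\ee_t$.
Then $\ww-\vv=\ww_t-\ww^\star$, so
\begin{equation}
 \boxed{\ \lin{\nabla f(\tw_t),\ww_t-\ww^\star}\ \ge\
 f(\tw_t)-f(\ww^\star+\ee_t)+\frac{\mu}{2}\norm{\ww_t-\ww^\star}^2 .\ } \label{eq:key}
\end{equation}
This inequality pairs the gradient at the pruned model with the distance of the dense model, which
is just what the SGD analysis requires. Put differently, step $t$ of DPF is an ordinary SGD step on
the function $f(\,\cdot+\ee_t)$, and translation preserves strong convexity. Since \eqref{eq:key}
holds for every value of $\ee_t$, the dependence of the mask on the weights does not matter.

\section{Convergence Analysis}\label{sec:convergence}

We keep the assumptions of \citet{lin2020}: $\E\norm{\bg_t}^2\le G^2$ for all $t$, and $\nabla f$ is
$L$-Lipschitz. The latter gives the standard bound \citep[Lemma~1.2.3]{nesterov2004}
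\begin{equation}
 f(\ww+\vv)\ \le\ f(\ww)+\lin{\nabla f(\ww),\vv}+\frac{L}{2}\norm{\vv}^2
 \qquad\text{for all }\ww,\vv\in\R^d. \label{eq:smooth}
\end{equation}
Their pruning quality $\delta_t\in[0,1]$ is given by $\norm{\ee_t}^2=\delta_t\norm{\ww_t}^2$
(set $\delta_t=0$ if $\ww_t=\mathbf{0}$). All expectations below are finite: $\ww_t$ and $\ee_t$ are
square integrable, $\nabla f$ grows at most linearly, and $f$ at most quadratically.
The proofs are in Appendix~\ref{sec:proofs}.

\medskip\noindent\textbf{Strongly convex functions.}
The main result is Theorem~4.1 of \citet{lin2020}, with explicit constants.

\begin{theorem}\label{thm:convex}
Suppose that $f$ is $\mu$-strongly convex, and run \eqref{eq:dpf} with $\gamma_t=\frac{4}{\mu(t+2)}$.
Independently of the run, draw $t\in\{0,\dots,T\}$ with probability $p_t=\frac{2(t+1)}{(T+1)(T+2)}$
and return $\tu=\tw_t$. Then
\begin{equation}
 \E f(\tu)-f(\ww^\star)\ \le\ \frac{4G^2}{\mu(T+2)}
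 +\frac{L}{2}\sum_{t=0}^T p_t\E\big[\delta_t\norm{\ww_t}^2\big]\,. \label{eq:main}
\end{equation}
\end{theorem}

\citet{lin2020} write the sum as $\E[\delta_t\norm{\ww_t}^2]$, with the expectation also taken over
the random index. Hence \eqref{eq:main} implies their bound
$\mathcal{O}\big(\frac{G^2}{\mu T}+L\E[\delta_t\norm{\ww_t}^2]\big)$.
Their proof gives the constants $8$ and $3L$ where we have $4$ and $L/2$.

\medskip\noindent\textbf{Non-convex functions.}
For completeness we include the companion result \citep[Theorem~4.2]{lin2020}.
Its known proof takes only a few lines, and we claim no novelty for it.

\begin{theorem}\label{thm:nonconvex}
Suppose that $0<F:=f(\ww_0)-\inf f<\infty$, $G>0$ and $T\ge1$. Run \eqref{eq:dpf} with the constant
learning rate $\gamma=\sqrt{F/(LG^2T)}$, and return $\tu=\tw_t$ for an independent, uniformly random
$t\in\{0,\dots,T\}$. Then
\[
 \E\norm{\nabla f(\tu)}^2\ \le\ \frac{3G\sqrt{LF}}{\sqrt{T}}
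 +\frac{L^2}{T+1}\sum_{t=0}^T\E\big[\delta_t\norm{\ww_t}^2\big]\,.
\]
\end{theorem}

\noindent\textbf{Other compression schemes.}
Neither proof uses the form of the error. Both theorems therefore hold for any square-integrable,
$\mathcal{F}_t$-measurable $\tw_t$, such as a quantized copy of $\ww_t$, with $\norm{\ee_t}^2$ in
place of $\delta_t\norm{\ww_t}^2$.

\section{Discussion}\label{sec:discussion}

\noindent\textbf{Comparison with the earlier proof.}
Both proofs of Theorem~\ref{thm:convex} expand $\norm{\ww_{t+1}-\ww^\star}^2$ and telescope with the
same weights. Table~\ref{tab:compare} lists the other estimates. The earlier proof splits off a cross
term $\lin{\nabla f(\tw_t),\ee_t}$, bounds it by Young's inequality with a tuned parameter, and
absorbs the resulting gradient norm into the loss. It also converts one distance into the other.
These steps cost half of the loss term and half of the strong convexity. None of them occurs in our
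proof, whose recursion does not involve $L$ at all.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
\emph{Step} & \citet{lin2020} & \emph{This paper}\\
\midrule
Strong convexity & between $\tw_t$ and $\ww^\star$ & between $\tw_t$ and $\ww^\star+\ee_t$\\
Change of distance & $\norm{\tw_t-\ww^\star}^2\ge\frac12\norm{\ww_t-\ww^\star}^2-\norm{\ee_t}^2$ & not needed\\
Cross term & $2\lin{\nabla f(\tw_t),\ee_t}\le\frac{1}{2L}\norm{\nabla f(\tw_t)}^2+2L\norm{\ee_t}^2$ & not needed\\
Smoothness & $\norm{\nabla f(\tw_t)}^2\le2L(f(\tw_t)-f(\ww^\star))$ & \eqref{eq:smooth} at $\ww^\star$\\
Merging error terms & $\mu\le L$ & not needed\\
\bottomrule
\end{tabular}
\caption{Estimates used in the two proofs of Theorem~\ref{thm:convex}.}
\label{tab:compare}
\end{table}

The earlier argument has one advantage outside the scope of the theorem. It needs \eqref{eq:sc} only
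for $\vv=\ww^\star$, so it also applies to the quasi-convex functions of \citet{stich2019}.
We use the strong convexity that the theorem assumes.

\medskip\noindent\textbf{Meaning of the error term.}
Before it applies \eqref{eq:smooth}, the proof establishes the stronger bound
\begin{equation}
 \E f(\tu)\ \le\ \sum_{t=0}^T p_t\E f(\ww^\star+\ee_t)+\frac{4G^2}{\mu(T+2)}\,. \label{eq:compare}
\end{equation}
Up to the usual SGD term, DPF thus does as well as the true minimizer would if it suffered the same
pruning errors.

\medskip\noindent\textbf{The coefficient $L/2$ is optimal.}
Let $d\ge3$ and $f(\ww)=\frac L2\norm{\ww-\one}^2$, where $\one$ is the all-ones vector, so that
$\mu=L$. Start at $\ww_0=\one$, use exact gradients and the learning rates of
Theorem~\ref{thm:convex}, and in each step prune one coordinate of smallest magnitude.
Each $\tw_t$ has a zero entry, so $f(\tw_t)-f(\ww^\star)\ge L/2$. We check in the appendix that
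\begin{equation}
 \norm{\ee_t}\le1+3/d\qquad\text{and}\qquad\norm{\bg_t}\le5L\qquad\text{for all }t. \label{eq:example}
\end{equation}
Suppose that \eqref{eq:main} held with $CL$ in place of $L/2$, and with any constant in place of $4$.
Letting $T\to\infty$ gives $\frac12\le C(1+3/d)^2$, and letting $d\to\infty$ gives $C\ge\frac12$.

\appendix
\section{Missing Proofs}\label{sec:proofs}

We begin with the main theorem. Given \eqref{eq:key}, what remains is the computation of
\citet{lacoste2012} for SGD without pruning, which we write out in full.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Put $r_t:=\E\norm{\ww_t-\ww^\star}^2$ and $\Delta_t:=\E[f(\tw_t)-f(\ww^\star+\ee_t)]$.
Expand the square, use unbiasedness, and apply \eqref{eq:key}:
\[
 r_{t+1}\ =\ r_t-2\gamma_t\E\lin{\nabla f(\tw_t),\ww_t-\ww^\star}+\gamma_t^2\E\norm{\bg_t}^2
 \ \le\ (1-\mu\gamma_t)\,r_t-2\gamma_t\Delta_t+\gamma_t^2G^2 .
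\]
Multiply by $\frac{t+1}{2\gamma_t}=\frac{\mu}{8}(t+1)(t+2)$.
Since $1-\mu\gamma_t\le\frac{t}{t+2}$ and $(t+1)\gamma_t\le\frac4\mu$, we get
\[
 (t+1)\Delta_t\ \le\ \frac{\mu}{8}\Big[t(t+1)\,r_t-(t+1)(t+2)\,r_{t+1}\Big]+\frac{2G^2}{\mu}\,.
\]
Summed over $t=0,\dots,T$, the brackets telescope to $-(T+1)(T+2)\,r_{T+1}\le0$.
Dividing by $\frac12(T+1)(T+2)$ gives $\sum_{t=0}^T p_t\Delta_t\le\frac{4G^2}{\mu(T+2)}$,
which is \eqref{eq:compare}. As $\nabla f(\ww^\star)=\mathbf{0}$, inequality \eqref{eq:smooth} gives
$f(\ww^\star+\ee_t)\le f(\ww^\star)+\frac L2\delta_t\norm{\ww_t}^2$, and \eqref{eq:main} follows.
\end{proof}

The rest of the appendix is not needed for Theorem~\ref{thm:convex}.
We next verify the example of Section~\ref{sec:discussion}.

\begin{proof}[Proof of \eqref{eq:example}]
Put $s_t:=\norm{\ww_t-\one}_1$ and $\eta_t:=L\gamma_t=\frac{4}{t+2}$.
Only a smallest coordinate is pruned, so
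$\norm{\ee_t}=\norm{\ee_t}_1\le\norm{\ww_t}_1/d\le1+s_t/d$.
The update reads $\ww_{t+1}-\one=(1-\eta_t)(\ww_t-\one)-\eta_t\ee_t$, whence
\[
 s_{t+1}\ \le\ |1-\eta_t|\,s_t+\eta_t(1+s_t/d)\,.
\]
With $s_0=0$ and $d\ge3$, this gives $s_1\le2$ and $s_2\le\frac23+\frac43\cdot\frac53<3$.
For $t\ge2$ we have $\eta_t\le1$, so $s_t\le3$ implies $s_{t+1}\le3(1-\eta_t)+2\eta_t\le3$.
Thus $s_t\le3$ for all $t$. It follows that $\norm{\ee_t}\le1+3/d\le2$ and
$\norm{\bg_t}=L\norm{\ww_t-\one+\ee_t}\le5L$.
\end{proof}

We close with the non-convex case, where the argument is that of \citet{karimireddy2019} and
\citet{lin2020}.

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
By \eqref{eq:smooth}, unbiasedness and the second moment bound,
\[
 \E f(\ww_{t+1})\ \le\ \E f(\ww_t)-\gamma\E\lin{\nabla f(\ww_t),\nabla f(\tw_t)}+\frac{\gamma^2LG^2}{2}\,.
\]
Any two vectors satisfy
$2\lin{\mathbf{a},\mathbf{b}}\ge\norm{\mathbf{b}}^2-\norm{\mathbf{a}-\mathbf{b}}^2$,
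and $\norm{\nabla f(\ww_t)-\nabla f(\tw_t)}\le L\norm{\ee_t}$. Therefore
\[
 \E\norm{\nabla f(\tw_t)}^2\ \le\ \frac2\gamma\E\big[f(\ww_t)-f(\ww_{t+1})\big]+\gamma LG^2
 +L^2\E\big[\delta_t\norm{\ww_t}^2\big]\,.
\]
Average over $t=0,\dots,T$. The first two terms on the right contribute at most
$\frac{2F}{\gamma T}+\gamma LG^2=3G\sqrt{LF/T}$.
\end{proof}

\end{document}
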